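# Accuracy limit of the nonlinear double-integral observer and the exponents that remove it

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the third-order double-integral observer of Wang and Shirinzadeh is studied for arbitrary exponents $\alpha_1,\alpha_2,\alpha_3\in(0,1)$ and arbitrary positive gains. The motions start from rest and have prescribed bounds on position, velocity, acceleration and jerk. If $\alpha_2\ne\alpha_3$, the worst-case velocity error has a positive lower bound independent of the gains, even without noise. For the original exponents, with $\alpha_3=\alpha$, it is at least $(1-\alpha)/5$ times the velocity bound when the position bound is large. The order $1-\alpha$ is sharp as $\alpha\to1$. Furthermore, arbitrarily small velocity error is compatible with global asymptotic stability of the unforced observer exactly for the exponents $(\alpha(1+\alpha)/(3-\alpha),\alpha,\alpha)$. With suitable gains, this non-homogeneous observer is globally finite-time stable when unforced, and it does not drift under sufficiently small bounded noise.

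## 1. Introduction

A navigation system without position measurements has to recover velocity from an accelerometer. Direct integration accumulates sensor bias, so feedback is added to keep the estimates bounded. The feedback also acts on the true motion. A basic design question is whether tuning can make the resulting error small.

In [1], Wang and Shirinzadeh proposed a family of observers with fractional-power feedback. Their double-integral observer has the form

$$\dot x_1=x_2,\quad \dot x_2=x_3,\quad \dot x_3=-k_1f_1(x_1)-k_2f_2(x_2)-k_3f_3(x_3-a(t)),\tag{1}$$

where $a$ is the measured acceleration and $f_i(x)=|x|^{\alpha_i}\operatorname{sign}x$. Their gains are fixed multiples of powers of a parameter $\varepsilon$, and their exponents are

$$\alpha_1=\frac{\alpha}{3-2\alpha},\quad \alpha_2=\frac{\alpha}{2-\alpha},\quad \alpha_3=\alpha,\qquad 0<\alpha<1.\tag{2}$$

Corollary 1(iii) of [1] asserts an error bound that vanishes with $\varepsilon$. Applications and frequency responses were considered in [2], [3], and a linear version in [4]. However, to the author's knowledge, no lower bound valid for all gains has been given. Worst-case limits are well developed for differentiators [5], but there they are caused by noise.

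The exponents (2) come from Bhat and Bernstein [6]. They make the unforced system homogeneous, and they give global finite-time stability for Hurwitz gains when $\alpha$ is close enough to one. Non-homogeneous exponents were treated for the double integrator in [8]. In higher dimensions, homogeneous approximations [9] and local arguments with varying degrees [10] are available. These results do not determine which exponents in (1) permit global stability.

In this paper, three results are proved for (1) with exponents in $(0,1)$.

1. If $\alpha_2\neq\alpha_3$, no tuning makes the velocity error uniformly small on bounded motions. Hence the bound asserted in [1] fails, and changing the gains cannot restore it.
2. Some gains make the unforced observer globally asymptotically stable if and only if $\alpha_1(3-\alpha_2)=\alpha_3(1+\alpha_2)$.
3. Exactly one curve of exponents permits both arbitrary velocity accuracy and global stability. On this curve, finite-time stability is retained.

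The mechanism of the lower bound is vibrational transport, in which nonlinear friction turns an asymmetric vibration into a steady force [11]. Here it is combined with resonant pumping to cover all gains. The proofs also use the classical ideas of averaging and singular perturbation [12], a function of Barbashin type [13], and the Pontryagin–Melnikov energy balance [14].

Section 2 gives the preliminaries. Section 3 proves the lower bound and the stability criterion. Section 4 treats accuracy under noise and identifies the exceptional exponents. Numerical values are given in Section 5, and conclusions in Section 6.

## 2. Preliminaries and background

Throughout, $\alpha_i\in(0,1)$ and $k_i>0$. Let

$$q=1/\alpha_3,\qquad G=f_3^{-1},\qquad (g_1,g_2,g_3)=(k_1,k_2,1)/k_3 .$$

The function $G(w)=|w|^q\operatorname{sign}w$ is continuously differentiable, and

$$G(w+u)-G(w)\ge 2G(u/2),\qquad u\ge0.\tag{3}$$

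The letters $c,C$ denote positive constants that may change from line to line.

*Definition 1:* Let $h=(h_1,\dots,h_4)$ be positive. A smooth signal $s$ is *admissible* if $s(t)=0$ for $t\le0$ and $|s^{(i-1)}|\le h_i$ for $i=1,\dots,4$. The worst-case velocity error is

$$E(k,h)=\sup|x_2(t)-\dot s(t)|.$$

The supremum is over all times, admissible signals, and solutions of (1) with $a=\ddot s$ and zero initial state.

These signals satisfy the hypotheses of [1]. With $e=x_1-s$, $v=\dot e$ and $z=\ddot e$, the error equation is

$$g_3\dot z+f_3(z)=-g_1f_1(x_1)-g_2f_2(v+\dot s)-g_3\dddot s.\tag{4}$$

*Definition 2:* Observer (1) is *globally asymptotically stable* if, for $a=0$, the origin is Lyapunov stable and all solutions tend to it. It is *globally finite-time stable* if, in addition, all solutions reach the origin in finite time.

Solutions exist for all time because the right-hand side has at most linear growth. Their uniqueness is not needed. Two standard facts will be used. Every point of a limit set of a bounded solution lies on a complete solution inside that set. On a half-line, Landau's inequality $\|\dot x\|_\infty^2\le4\|x\|_\infty\|\ddot x\|_\infty$ holds.

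*Lemma 1:* On an interval, let $z$ be absolutely continuous, let $b$ be continuous, and let $|z|,|b|\le Z$. In a) and b), let $b$ also be absolutely continuous.

a) If $g\dot z\ge f_3(b)-f_3(z)$ with $g>0$, then $\int(b-z)_+dt\le qgZ^{1-\alpha_3}(2Z+\operatorname{Var}b)$.

b) If $\dot z$ has the sign of $b-z$, then $\operatorname{Var}z\le2Z+\operatorname{Var}b$.

c) Suppose that $z$ moves towards $b$ with speed at least $D$ whenever $|z-b|>N$. Let $\eta>0$, and let $D$ be large in terms of $\eta$, $Z$ and the modulus of continuity of $b$. Then $|z-b|\le N+\eta$ after a delay $\eta$. No delay is needed if $|z-b|\le N$ initially.

*Proof:* For a), use $f_3'\ge\alpha_3Z^{\alpha_3-1}$ and integrate

$$\tfrac{d}{dt}(b-z)_+\le|\dot b|-(b-z)_+/(qgZ^{1-\alpha_3}).$$

For b), integrate $\frac d{dt}|z-b|\le|\dot b|-|\dot z|$. For c), an excursion into $|z-b|>N$ lasts at most $2Z/D$. During it, $z$ moves towards $b$, and $b$ changes by at most $\eta$. ∎

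## 3. Accuracy limit and global stability of the observer

*Theorem 1:* Let $\alpha_2\ne\alpha_3$. There exist $\kappa\in(0,1)$ and $\Theta>0$, depending only on the exponents, such that for all gains $k$ and all bounds $h$,

$$E(k,h)\ge\kappa\min\left\{h_2,\ \frac{(h_1h_3)^{1/2}}{\Theta},\ \frac{(h_1^2h_4)^{1/3}}{\Theta}\right\}.\tag{5}$$

If $\alpha_2<\alpha_3$, then $\kappa$ can be any positive number smaller than

$$\kappa_*=\max_{0\le\rho\le1}\frac{\rho-\rho^{\alpha_3/\alpha_2}}{1+\rho^{\alpha_3/\alpha_2}},\tag{6}$$

with $\Theta$ depending also on $\kappa$.

The vibrations needed in the proof are constructed first. Define the odd function

$$S_U(w)=\int_{-1}^1G(Uf_1(\xi)+w)\,d\xi .$$

*Lemma 2:* Let $\alpha_2\ne\alpha_3$. There exist $\kappa\in(0,1)$, constants $c,J>0$, and finitely many smooth 1-periodic functions $\sigma$ with the following properties. Each has $|\sigma|,|\dot\sigma|\le1$ and piecewise monotone $\dot\sigma$. Whenever $U,g_2>0$ and $0<g_3\le(U+g_2)/J$, one of them satisfies

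$$\int_0^1S_U(w(t))\,dt\le-c\,g_2^q,\qquad w=g_2f_2(\kappa+\dot\sigma)+g_3\dddot\sigma.\tag{7}$$

If $\alpha_2<\alpha_3$, any $\kappa\in(0,\kappa_*)$ is allowed.

*Proof:* By homogeneity, assume $U+g_2=1$. The function

$$\Psi(y)=S_U(g_2f_2(y))/g_2$$

extends continuously to the parameter range $g_2\in[0,1]$. For $g_2<1$, it is asymptotic to a positive multiple of $y^{\alpha_2}$ as $y\downarrow0$. For $g_2=1$, it equals $2y^{\alpha_2/\alpha_3}$ on $y>0$. Therefore, $\Psi(y)/y$ is never constant on $(0,1]$.

For each $g_2$, there are thus $y_\pm\in(0,1]$ such that

$$y_-\Psi(\kappa+y_+)+y_+\Psi(\kappa-y_-)<0\tag{8}$$

at $\kappa=0$. By compactness, finitely many pairs and one $\kappa>0$ suffice for all $g_2$, with a uniform margin.

Now let $\alpha_2<\alpha_3$ and $\kappa<\kappa_*$, and let $\rho$ attain (6). For $w\ge0$, the value $S_U(w)$ is nondecreasing in $U$, because $G'(w+u)\ge G'(w-u)$ for $u\ge0$. Hence $S_U(\theta w)=\theta^qS_{U/\theta}(w)\ge\theta^qS_U(w)$ for $0<\theta\le1$, and

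$$\Psi(\rho-\kappa)\ge\left(\frac{\rho-\kappa}{1+\kappa}\right)^{\alpha_2/\alpha_3}\Psi(1+\kappa)>\rho\,\Psi(1+\kappa).$$

The single pair $(y_+,y_-)=(1,\rho)$ then satisfies (8) for all $g_2\in[0,1]$.

For each pair, take the 1-periodic velocity that equals $y_+$ for a fraction $y_-/(y_++y_-)$ of the period, and $-y_-$ for the rest. It has mean zero. Let $\dot\sigma$ be its convolution with an even nonnegative mollifier of small width $\eta$, and let $\sigma(0)=0$. Let $J$ bound all the functions $|\dddot\sigma|$, so that $|g_3\dddot\sigma|\le1$.

On each transition interval, $\dddot\sigma$ is odd about the midpoint. Therefore, $S_U(g_3\dddot\sigma)$ has integral zero there. Moreover, $|S_U(w)-S_U(g_3\dddot\sigma)|\le Cg_2$, with $C$ independent of $\eta$. By (8), the integral in (7) is at most $(-c+C\eta)g_2$. Choose $\eta$ small and use $g_2\ge g_2^q$. ∎

*Proof of Theorem 1:* Take $\kappa$ from Lemma 2. It suffices to find an integer $\Theta$ such that $E(k,(\Theta,1,\Theta,\Theta))\ge\kappa$ for all $k$. Indeed, the substitution $s\mapsto VTs(t/T)$ preserves the family (1), changes its gains, and multiplies velocity errors by $V$. Taking $V$ to be the minimum in (5) and $T=h_1/(\Theta V)$ gives (5).

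Suppose instead that, for every integer $j$, there are gains with $|v|\le\kappa$ for all signals admissible for $h=(j,1,j,j)$. Limits below are taken as $j\to\infty$.

*1) The coefficients $g_i$ tend to zero.* Fix $\kappa<\lambda<\lambda'<1$. On an interval with length $\ell$ and midpoint $t_0$, the function $v+8\lambda(t-t_0)^2/\ell^2$ has an interior minimum. There, $z\ge-8/\ell$ and $\dot z\ge-16\lambda/\ell^2$. By (4), every such interval contains a time at which

$$g_1f_1(x_1)+g_2f_2(x_2)+g_3\dddot s\le16\lambda g_3/\ell^2+f_3(8/\ell).\tag{9}$$

First take a signal that reaches $\dot s=1$ at time 1, keeps this velocity for time $2\ell$, and then stops. For large $\ell$, we have $x_1\ge1$ and $x_2\ge1-\kappa$ during the second half of this run. Thus

$$g_1+(1-\kappa)g_2\le16g_3/\ell^2+f_3(8/\ell).$$

Next, for $\ell'<1$, take a signal with $\dot s=\lambda'(8(t-1)^2/\ell'^2-1)$ on $|t-1|\le\ell'/2$. There, $|x_1|\le3$ and $|x_2|\le2$. Thus

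$$16(\lambda'-\lambda)g_3\le\ell'^2\big(3g_1+2g_2+f_3(8/\ell')\big).$$

For fixed $\ell,\ell'$, both signals can be chosen admissible for all large $j$. Since $\ell$ is arbitrarily large and $\ell'$ is arbitrarily small, $g_1,g_2,g_3\to0$.

*2) A family of test signals.* Since $q>1$, there is a smooth 1-periodic $\sigma_0$ with $|\sigma_0|,|\dot\sigma_0|\le1$ and $\int_0^1G(\dddot\sigma_0)\,dt<0$. For a large integer $m$, the function $\sigma_*(t)=\sigma_0(mt)/m$ satisfies

$$\int_0^1G(\dddot\sigma_*+7J)\,dt<0.\tag{10}$$

Add $\sigma_*$ to the functions of Lemma 2. Fix $R\ge2$, to be chosen in step 4. From now on, $c$ and $C$ are independent of both $R$ and $j$.

Join each periodic signal $\pm(\sigma-4R)$ to the rest position $s=0$ by a fixed smooth piece in each direction. This can be done by cutting the velocity off within unit time and then moving from rest to rest. Let $\mathcal S$ consist of all concatenations, starting from rest, of rests, connecting pieces and whole periods. The pieces can be chosen so that $\mathcal S=-\mathcal S$ and

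$$|s|\le5R,\qquad|\dot s|\le1,\qquad|\ddot s|,|\dddot s|\le C .$$

These signals are admissible for large $j$. From any instant, a signal in $\mathcal S$ can be switched to any chosen $\sigma-4R$ within a time independent of $j$.

Define

$$\bar e(t)=\int_{t-1}^te(t')\,dt',\quad A=\max\{R,\sup|\bar e|\},\quad U=g_1f_1(A),\quad M=(U+g_2+g_3)^q,$$

where the supremum is over all times and all responses to $\mathcal S$. Apply (9) on $[t,t+\ell]$ with $\ell\ge1$. At the resulting time $t'$, we have $\bar e(t)\le x_1(t')+5R+\ell+1$. By symmetry and subadditivity,

$$U\le C(g_2+g_3)+f_3(8/\ell)+g_1f_1(5R+\ell+1).$$

Therefore, $A$ is finite and $M\to0$.

Furthermore, $|x_1|\le7A$, so $|g_1f_1(x_1)|\le7U$. In (4), $|z|$ decreases whenever $f_3(|z|)$ exceeds the absolute value of the right-hand side. Hence

$$|z|\le CM,\qquad|\ddot{\bar e}|\le CM,\qquad|\dot{\bar e}|\le1.\tag{11}$$

*3) The mean force.* Suppose that $g_3>(U+g_2)/J$, and switch permanently to $\sigma_*-4R$. The right-hand side of (4) is then at least $-g_3(\dddot\sigma_*+7J)$. Lemma 1a) over one period and (10) give

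$$\ddot{\bar e}\ge cg_3^q-CM^2\ge cM$$

for large $j$. This contradicts $|\dot{\bar e}|\le1$.

Thus $g_3\le(U+g_2)/J$, and $M\le C(U^q+g_2^q)$. Choose $\sigma$ and $w$ as in (7). If $s=\sigma-4R$ on $[t-1,t]$, then $x_1\le\bar e(t)-3R$ throughout that interval. Apply Lemma 1a) there with

$$b=-G\big(g_1f_1(\bar e(t)-3R)+w\big).$$

Both $|b|$ and its variation are at most $CM$. Since $g_3M^{1-\alpha_3}\le M$, we obtain

$$\ddot{\bar e}\ge B(\bar e-3R),\qquad B(\xi)=-\int_0^1G(g_1f_1(\xi)+w(t))\,dt-C_1M^2,\tag{12}$$

with $C_1$ independent of $R$ and $j$.

The function $B$ is decreasing, and $|B|\le CM$ on $[-4A,A]$. By (7) and (3),

$$\int_{-A}^AB\ge cAg_2^q-2C_1AM^2,\qquad B(-\xi)-B(0)\ge2G(g_1f_1(\xi)/2)\quad(\xi\ge0).$$

Use the identity $2\int_{-A}^0B=\int_{-A}^AB+\int_0^A(B(-\xi)-B(\xi))\,d\xi$. For large $j$, it gives

$$\int_{-A}^0B(\xi-R)\,d\xi\ge\int_{-A}^0B\ge cAM.\tag{13}$$

Since $A\ge R$, shifting the interval of integration also gives

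$$\int_{-A}^AB(\xi-R)\,d\xi\ge\int_{-A}^AB+R\big(B(-A)-B(0)\big)\ge(cR-2C_1AM)M.\tag{14}$$

*4) A swing beyond the supremum.* Suppose first that $A>R$. Choose a response and a time at which $\bar e\le-A+M$. Since $\bar e+A\ge0$ on the whole real line, (11) and Taylor's formula give $|\dot{\bar e}|\le CM$ at this time. Switch permanently to $\sigma-4R$. Once (12) applies, we still have $\bar e=-A+o(1)$.

By (13) and monotonicity, $B(\xi-R)$ is positive at this position and to its left. Hence $\bar e$ is subsequently at a point $e_*=-A+o(1)$ with nonnegative velocity. From then on, while $\bar e$ increases,

$$\tfrac12\dot{\bar e}^{\,2}\ge\int_{e_*}^{\bar e}B(\xi-R)\,d\xi .\tag{15}$$

The integral is concave in its upper limit. Therefore, $\bar e$ reaches, with positive velocity, every point to the right of $e_*$ at which the integral is positive. Replacing $e_*$ by $-A$ changes the integral by $o(M)$.

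By (13), $\bar e$ reaches zero. Then (11) and (15) give $AM\le C$. Fix $R$ so large that the right-hand side of (14) is at least $M$. It follows that $\bar e$ passes $A$, which contradicts the definition of $A$.

Finally, suppose that $A=R$. Then $AM\to0$, and (14) implies $B(-2R)>0$. By (12), $\ddot{\bar e}\ge B(-2R)$ for all large times. This contradicts (11). ∎

*Remark 1:* For the exponents (2), $\alpha_3/\alpha_2=2-\alpha$. Taking $\rho=1/3$ and $u=1-\alpha$ gives

$$\kappa_*\ge\frac{3^u-1}{3^{u+1}+1}>\frac{1-\alpha}{5}.$$

The last inequality holds because the middle expression is strictly concave on $[0,1]$, with end values $0$ and $1/5$. Thus $E(k,h)\ge(1-\alpha)h_2/5$ for all gains when $h_1$ is large. A signal can be delayed, so discarding an initial transient does not help.

*Remark 2:* The argument in [1] uses Theorem 5.2 of [7]. That theorem requires a positive definite Lipschitz function with $\dot V\le-cV^\theta$ and $\theta<1/2$. Such an inequality gives a settling time $O(\|x\|^{1-\theta})$. However, a triple integrator with bounded input needs time at least $c|x_1|^{1/3}$ from $(x_1,0,0)$. Hence $\theta\ge2/3$, and the required function does not exist.

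Theorem 1 forces a departure from (2). The next theorem determines which departures are compatible with global stability. Let

$$\Delta=\alpha_1(3-\alpha_2)-\alpha_3(1+\alpha_2),\qquad \Lambda(k)=\frac1{k_2}\left(\frac{k_1}{k_3}\right)^{(3-\alpha_2)/(2\alpha_3)}.$$

*Theorem 2:*

a) If $\Delta=0$, there is $\delta_0>0$, depending only on the exponents, such that (1) is globally asymptotically stable whenever $\Lambda(k)\le\delta_0$.

b) If also $\alpha_2=\alpha_3$, then $\delta_0$ can be chosen so that (1) is globally finite-time stable.

c) If $\Delta\ne0$, no positive gains make (1) globally asymptotically stable.

For the proof, set $a=0$ and write the state as $(x,y,z)$. Measuring $x$ in units of $X$ and time in units of $1/\omega$ changes the gains to

$$K_i=k_iX^{\alpha_i-1}\omega^{(i-1)\alpha_i-3},\qquad\text{with}\quad\Lambda(K)=\Lambda(k)X^{\Delta/(2\alpha_3)}.\tag{16}$$

Let

$$\phi=G\circ f_1,\qquad\Phi(x)=\int_0^x\phi,\qquad F(y)=\int_0^yf_2,\qquad W=y^2/2+\Phi(x).$$

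*Lemma 3:* Consider a uniformly bounded sequence of solutions on $[0,T]$ of

$$\dot x=y,\quad\dot y=z,\quad p\dot z+rf_2(y)+f_3(z)+f_1(x)=0,$$

where $p,r>0$, $p\to0$ and $r\to r_0<\infty$. Let $b=-G(f_1(x)+rf_2(y))$. Suppose that $W\ge c$ and that $z-b\to0$ uniformly. Then a subsequence converges uniformly to a solution with $p=0$ and $r=r_0$. Along it, uniformly in $t$,

$$W(t)-W(0)=-r\big(I_1(t)+o(1)\big)+p\big(I_2(t)+o(1)\big).\tag{17}$$

Here

$$I_1=\int_0^t\tau\,yf_2(y)\,dt',\qquad I_2=-\int_0^t\tau\,y\,dz$$

are evaluated on the limit, and $\tau$ is the divided difference of $G$ at $f_3(z)$ and $-f_1(x)$. For $t>0$, the integral $I_1$ is positive, and so is $I_2$ if $r_0=0$.

*Proof:* Convergence follows from the Arzelà–Ascoli theorem. The function $\tau$ is continuous, and it is positive unless $x=z=0$. We have

$$\dot W=y(z+\phi(x))=-\tau y\,(p\dot z+rf_2(y)).$$

Since $W\ge c$, the zeros of the limiting $x$ and $y$ are simple. Near these zeros, the approximating $f_1(x)$ and $f_2(y)$, respectively, are monotone. Elsewhere they are uniformly Lipschitz. Thus $\operatorname{Var}b$ is bounded, and so is $\operatorname{Var}z$ by Lemma 1b).

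Uniform convergence and bounded variation allow passage to the limit in the Stieltjes integral. This proves (17). The positivity statements follow because $xy\ne0$ except at finitely many times, and $z=-\phi(x)$ when $r_0=0$. ∎

By Lemma 1c), the hypothesis $z-b\to0$ holds automatically after any fixed delay. It holds without delay if it holds at the initial time.

Choosing $\omega$ so that $K_1=K_3$ gives the equation

$$\delta\dot z+f_2(y)+\mu\big(f_3(z)+f_1(x)\big)=0,\qquad\delta=\Lambda(K),\quad\mu=K_1/K_2.\tag{18}$$

Let

$$H=\delta z^2/2+F(y),\qquad\mathcal N=\{W\le\Phi(1)/2,\ H\le\delta\}.$$

A compact set is called a *history* if each of its points ends a solution of (18) that stays in the set and either starts in $\mathcal N$ or extends to time $-\infty$.

*Lemma 4:* There are $\delta_0,C>0$, depending only on the exponents, with the following property. For $\delta\le\delta_0$ and every $\mu>0$, each history contained in $\{|x|\le1\}$ satisfies $|y|,|z|\le C$ and $\max|x|<1$.

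*Proof:* *1) Bounds.* Let $Y$ and $Z$ be the maxima of $|y|$ and $|z|$. If $f_2(Y)\le16\mu$, then $|z|$ decreases whenever $f_3(|z|)>17$. Hence $Z\le C$.

Suppose that $f_2(Y)>16\mu$. We have

$$\dot H=-\mu z\big(f_3(z)+f_1(x)\big).$$

While $z$ keeps its sign, $H$ can therefore grow by at most $2\mu Y\le F(Y)/4$. A maximal interval of this kind begins in $\mathcal N$ or with $z=0$, possibly as a limit at $-\infty$. Thus $H\le\frac54\max\{F(Y),\delta\}$. We show that $F(Y)\le C\delta$, which again gives $Z\le C$.

Assume $F(Y)\ge2\delta$. By symmetry, take a solution ending with $y=Y$. At its end, $z\ge0$. Since $\dot z<0$ when $y\ge Y/2$ and $z\ge0$, the end is preceded by a maximal interval on which $z>0$. On it, $H\ge\frac34F(Y)>\delta$. Therefore, this interval begins with $z=0$ and $|y|>Y/2$. The sign of $\dot z$ forces $y<-Y/2$ there.

The final value of $H$ on the interval is at least its initial value. Hence $\int f_3(z)\,dy\le2Y$. On the part where $|y|\le Y/2$, we have $\delta z^2\ge F(Y)/2$. Thus $f_3\big(\sqrt{F(Y)/(2\delta)}\big)\le2$, as required.

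Finally, if $Y>2$, a point with $y=Y$ is preceded by a time interval of length $Y/(2Z)$ on which $y\ge Y/2$. Thus $Y^2\le8Z$, and $Y\le C$.

Suppose now that histories with $\max|x|=1$ exist along a sequence $\delta\to0$. After passing to a subsequence, there are two cases.

*2) The case $\mu\ge c$.* Take a solution ending at the maximum of $W$, which is at least $\Phi(1)$. Since $|\dot W|\le C$, it has $W>\Phi(1)/2$ during a preceding interval of fixed length. Apply Lemma 3 on the second half of that interval, with $r=1/\mu$ and $p=\delta r$. The increment of $W$ is negative, which contradicts maximality.

*3) The case $\mu\to0$.* Step 1 gives $Y\to0$. Put $\nu=(1-\alpha_2)/(1+\alpha_2)$ and

$$\psi(H,z)=\delta\int_0^z\big[(1+\alpha_2)(H-\delta\zeta^2/2)\big]^\nu d\zeta,\qquad P=|y|^{1-\alpha_2}+z\,\partial_H\psi .$$

For $H>0$, this function is continuously differentiable up to $H=\delta z^2/2$, with

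$$\partial_z\psi=\delta|y|^{1-\alpha_2},\qquad0\le z\,\partial_H\psi\le C(\delta z^2)^\nu .$$

Therefore, along any equation $\delta\dot z+f_2(y)=-u(t)$,

$$\tfrac d{dt}(x+\psi)=-Pu.\tag{19}$$

Times with $H=0$ and $u\neq0$ are isolated and do not affect the integrated identity.

Let $V=x+\psi+H+\mu f_1(x)y$. Then $V-x\to0$ and $P\to0$ uniformly. For $1/2\le x\le1$, we have $f_1(x)\ge1/2$ and, eventually, $f_1'(x)y^2\le P/4$. Hence

$$\dot V/\mu=-P\big(f_3(z)+f_1(x)\big)-zf_3(z)+f_1'(x)y^2\le-P\big(f_3(z)+\tfrac14\big)-zf_3(z).$$

Once $P<G(1/4)$, the right-hand side is negative unless $y=z=0$.

By symmetry, take a solution ending at $x=1$. By monotonicity of $V$, it has $x\ge1-o(1)$ throughout its past. It cannot start in $\mathcal N$, so it extends to $-\infty$. On its backward limit set, $V$ is constant. That set therefore contains a solution with $y=z=0$ and $x>1/2$, which contradicts (18). ∎

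*Proof of Theorem 2:* *a)* If $\Delta=0$, then $\delta=\Lambda(k)$ in (18) for every $X$. Let $\mathcal N_X$ be the set $\mathcal N$ in the original variables. Up to constants, the three coordinates scale as $X$, $X^{(1+\beta)/2}$ and $X^\beta$, where $\beta=\alpha_1/\alpha_3$. Thus these neighbourhoods shrink to the origin as $X\to0$ and exhaust $\mathbb R^3$ as $X\to\infty$.

A solution segment starting in $\mathcal N$ is a history. By Lemma 4, the solution never reaches $|x|=1$, and $|y|,|z|\le C$. This proves Lyapunov stability and boundedness of all solutions.

A forward limit set is also a history. If it were not the origin, rescaling by its maximum of $|x|$ would contradict Lemma 4.

*b)* The closed orbits of $\ddot x=-\phi(x)$ are dilations of one another. Over a full period of amplitude $X$, the ratio $I_1/I_2$ is proportional to $X^{-\Delta/(2\alpha_3)}$. It is therefore a positive constant. Take $\delta_0$ smaller than this constant, and fix the gains.

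With $\alpha_2=\alpha_3=\alpha$, Equation (16) gives

$$\omega=cX^{-(1-\alpha)/(3-\alpha)},\qquad\mu=c'X^{-\alpha(1-\alpha)/(3-\alpha)} .$$

Thus $\mu\to\infty$ as $X\to0$. Consider a solution starting in $\mathcal N_X$, in the rescaled variables. By Lemma 1c), $z+\phi(x)$ is uniformly small after unit time. Hence $c\le W\le C$ until the solution enters $\mathcal N_{X/2}$.

Apply Lemma 3 with $r=1/\mu$ and $p=\delta/\mu$. By compactness, for all small $X$, the value of $W$ drops by at least $c/\mu$ over one period of the closed orbit with the current energy. The solution therefore enters $\mathcal N_{X/2}$ within an original time

$$C\mu/\omega=C'X^{(1-\alpha)^2/(3-\alpha)}.$$

These times are summable over $X,X/2,X/4,\dots$.

*c)* Suppose that (1) is globally asymptotically stable. For the solution from $(0,y_0,0)$, let $X=\max_{t\ge0}|x|$. Stability gives $X\to0$ as $y_0\downarrow0$. As $y_0\to\infty$, sublinear growth gives $x(t)/y_0\to t$ on $[0,1]$, so $X\to\infty$. Since $\Delta\ne0$, there is a sequence of these solutions with $\Lambda(K)\to\infty$ in (16).

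Choose $\omega$ so that

$$\max\{K_2,\ K_1/\max(1,K_3)\}=1 .$$

Let $Y,Z$ be the maxima of the rescaled $|y|,|z|$. When $|z|\ge1$, we have $\frac d{dt}|z|\le1+f_2(Y)$. If $Z\ge2$, the passage from $|z|=Z/2$ to $|z|=Z$ gives $Z^2\le8Y(1+f_2(Y))$. Together with $Y^2\le4Z$, this bounds $Y$ and $Z$ uniformly.

Pass to a subsequence. If $K_3/K_1$ stays away from zero, then $K_2\to0$ and $K_1=\max(1,K_3)$. Hence the following three cases are exhaustive.

*1) $K_3/K_1\to0$.* Then $\max(K_1,K_2)=1$, and $\dot z$ is bounded. Let

$$L=z^2/2+K_2F(y)+K_1f_1(x)y.$$

Approximating $f_1$ by smooth functions of slope at least $\alpha_1$ on $[-1,1]$ gives

$$L(t+1)-L(t)\ge\alpha_1K_1\int_t^{t+1}y^2\,dt'-CK_3.\tag{20}$$

Since $L(0)>0$ and $L(t)\to0$ as $t\to\infty$, the maximum of $L$ is attained. On the following unit interval, (20) gives $y\to0$, and hence $z\to0$. Thus $\max L\to0$.

If $K_1\ge c$, apply (20) at a time when $|x|=1$. There, $y=0$ and $L\ge0$. Again $y,z\to0$ on a unit interval, while the equation keeps $|\dot z|$ away from zero. This is impossible.

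If $K_1\to0$, then $K_2=1$, and $\max L\to0$ gives $y,z\to0$ uniformly. By (19) with $\delta=1$, the function $x+\psi$ is nonincreasing while $x\ge1/2$. Since $\psi\to0$, the solution cannot reach $x=1$. By symmetry, it cannot reach $x=-1$, a contradiction.

*2) $K_2\to0$ and $K_1=K_3\to\infty$.* Lemma 3 applies with $p=1/K_1$ and $r=o(p)$. No delay is needed, because $x(0)=z(0)=0$. On a short interval starting at the maximum of $W$, Equation (17) gives a positive increment. This is a contradiction.

*3) $K_2\to0$, and $K_1,K_3$ have finite positive limits.* Shift time to the maximum of $|x|$ and take a limit. Up to sign, we obtain a bounded solution of

$$\dot z=-K_3f_3(z)-K_1f_1(x),\qquad x(0)=1,\quad y(0)=0,\quad z(0)\le0.$$

Here $z$ moves towards the decreasing function $b(x)=-G(K_1f_1(x)/K_3)$.

While $x>0$, a nonpositive $z$ becomes and stays negative. If $x$ then stayed positive forever, concavity would make it nondecreasing. This would force $z\le-c$ eventually, which is impossible. Boundedness also excludes $y,z>0$ forever. Therefore, $x$ has an infinite sequence of simple zeros, with $yz\ge0$ at each.

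Consider a positive arch between two such zeros. On the way up, $b(x)$ decreases, so $z>b(x)$ and $z$ strictly decreases. On the way down, at height $x$,

$$z\le\max\{z_{\rm top},b(x)\}<z_{\rm up}(x).$$

Since $d(y^2/2)=z\,dx$, the speed at each zero exceeds that at the preceding zero.

These speeds have a finite limit $v_*$. A limit of shifts to the zeros is a bounded solution starting with $x=0$, $|y|=v_*$ and $yz\ge0$. Its next zero is simple and has speed greater than $v_*$. The same then holds for some zeros before passing to the limit, a contradiction. ∎

## 4. Robustness analysis and the exceptional exponents

The measurement is now $a=\ddot s+d$, where $d$ is measurable and $|d|\le N$. The noise need not have mean zero. By amplitude scaling, assume $h_2=1$. Let

$$\vartheta=\max_{|y|\le2}|G(f_2(y))-y|,\qquad C_0=1+6q\,8^{q-1}.$$

Note that $\vartheta=0$ when $\alpha_2=\alpha_3$.

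*Theorem 3:* Let $0<E_0<1$, $\lambda=E_0/(3h_1)$ and $\eta=(E_0/(3C_0))^q$. Suppose that $\vartheta+N/\lambda<\eta$. Choose

$$g_1=2f_3(\lambda\eta)/f_1(5h_1),\qquad g_2=f_3(\lambda).\tag{21}$$

Then, for all sufficiently small $g_3$, every solution from the zero state, for every admissible $s$ and every such $d$, satisfies

$$|x_2(t)-\dot s(t)|\le E_0,\qquad|x_1(t)|\le10h_1,\qquad t\ge0 .$$

*Proof:* Work on the maximal initial interval where $|v|\le1$ and $|x_1|\le15h_1$. Equation (4) holds with $f_3(z-d)$ in place of $f_3(z)$. It bounds $z$ uniformly for $g_3\le1$. Hence

$$b=-G(g_1f_1(x_1)+g_2f_2(x_2))$$

has a modulus of continuity independent of $g_3$, $s$ and $d$. By Lemma 1c), $|z-b|\le N+o(1)$ uniformly as $g_3\to0$. For small $g_3$, it follows that

$$\dot v=-\lambda(x_2+r+\tilde d),\qquad|\tilde d|\le\eta,\tag{22}$$

where

$$r=G(u+f_2(x_2))-G(f_2(x_2)),\qquad u=2\eta^{\alpha_3}f_1\big(x_1/(5h_1)\big).$$

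Since $|u|\le6\eta^{\alpha_3}$, we have $|r|+\eta\le C_0\eta^{\alpha_3}=E_0/3$. Rewrite (22) as

$$\tfrac d{dt}(v+\lambda s)=-\lambda(v+\lambda s)+\lambda(\lambda s-r-\tilde d).$$

Therefore, $|v|\le2\lambda h_1+E_0/3=E_0$.

Next, $\frac d{dt}(v+\lambda x_1)=-\lambda(r+\tilde d)$. By (3), $r\operatorname{sign}x_1\ge2\eta$ whenever $|x_1|\ge5h_1$. Thus

$$|v+\lambda x_1|\le E_0+5\lambda h_1=8\lambda h_1.$$

The equation $\dot e=-\lambda e+(v+\lambda x_1)-\lambda s$ now gives $|e|\le9h_1$ and $|x_1|\le10h_1$. Both bounds are strictly inside those defining the interval. Hence the interval is $[0,\infty)$. ∎

*Remark 3:* For the exponents (2) with $\alpha\ge1/2$, we have $C_0\le97$ and $\vartheta\le C(1-\alpha)$. Also, $(1-\alpha)^\alpha\le2(1-\alpha)$. For $\alpha$ near one, Theorem 3 with $N=0$ gives

$$\inf_kE(k,h)\le C(1-\alpha)h_2,$$

with an absolute constant $C$. Thus the order in Remark 1 is sharp.

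*Corollary 1:* Fix $h$ and exponents in $(0,1)$. The following statements are equivalent.

i) For every $E_0>0$, there are gains for which (1) is globally asymptotically stable and $E(k,h)\le E_0$.

ii) For some $\alpha\in(0,1)$,

$$\alpha_1=\frac{\alpha(1+\alpha)}{3-\alpha},\qquad\alpha_2=\alpha_3=\alpha.\tag{23}$$

In this case, the gains can be chosen so that (1) is also globally finite-time stable and, in the normalization $h_2=1$, satisfies the bounds of Theorem 3 for sufficiently small $N>0$.

*Proof:* Statement i) implies $\alpha_2=\alpha_3$ by Theorem 1, and $\Delta=0$ by Theorem 2c). These equations give (23).

Conversely, (23) gives $\vartheta=\Delta=0$. Choose $g_1,g_2$ by (21). Since

$$\Lambda(k)=\frac{g_3}{g_2}\,g_1^{(3-\alpha)/(2\alpha)},$$

every sufficiently small $g_3$ satisfies both Theorem 2b) and Theorem 3. ∎

## 5. Computational analysis

The table evaluates the quotient in (6) for three instances of (2). Each percentage is rounded down. It is a lower bound on the worst-case velocity error for all gains when $h_1$ is large. The last column gives the exponents (23), for which the infimum of the error is zero.

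| $\alpha$ | Exponents (2) | $\rho$ | Lower bound on $E/h_2$ | Exponents (23) |
|---|---|---|---|---|
| $0.9$ | $(3/4,\ 9/11,\ 9/10)$ | $0.30$ | $2.6\%$ | $(57/70,\ 9/10,\ 9/10)$ |
| $0.8$ | $(4/7,\ 2/3,\ 4/5)$ | $0.30$ | $5.1\%$ | $(36/55,\ 4/5,\ 4/5)$ |
| $0.5$ | $(1/4,\ 1/3,\ 1/2)$ | $0.36$ | $11.8\%$ | $(3/10,\ 1/2,\ 1/2)$ |

The vibrations behind these values move at full speed in one direction and return at about one third of that speed. A sinusoid about zero lacks this asymmetry, since every odd function of its velocity has mean zero.

## 6. Conclusions

For the third-order double-integral observer with exponents in $(0,1)$, the worst-case velocity error on bounded motions can be tuned to be arbitrarily small exactly when $\alpha_2=\alpha_3$. The homogeneous exponents never satisfy this condition. Requiring global stability as well leaves only the curve (23). On it, suitable gains also give finite-time stability and bounded estimates under small persistent noise.

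The constant $\kappa_*$ is not claimed to be optimal, and $\Theta$ and $\delta_0$ are obtained by compactness without numerical values. The fourth-order observer of [1] is not covered.
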